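\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pto}{\rightharpoonup}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}

\title{Bounding Joins Instead of Paths in Well-Structured Graph
  Transformation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The backward search for graph transformation systems (GTSs) with the
  subgraph ordering is known to terminate if it is restricted to graphs of
  bounded path length. We show that it suffices to bound the paths through
  nodes on which an equality is going to be tested. This yields a new
  well-quasi-order for single-pushout GTSs without application conditions,
  and a characterization of the instances on which the unrestricted search
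  terminates. Call a sort of nodes linked if its nodes are joined in a
  left-hand side or merged by a rule. We prove that coverability is
  decidable on all graphs, without lossiness, if every edge label has at
  most one tentacle of linked sort, and that two such tentacles allow
  undecidability. For systems with neither joins nor merging, coverability
  is $\HAck$-complete when arities are part of the input.
\end{abstract}

\section{Introduction}

Many decidability results for infinite-state systems come from the theory
of well-structured transition systems (WSTSs) \cite{ACJT96,FS01}. If a
well-quasi-order (wqo) on the states is a simulation, then a backward
search from an upward-closed set of error states terminates. It decides
coverability and describes all unsafe initial states by a finite basis.

Graph transformation systems (GTSs) model systems whose topology changes
over time. Their coverability problem is undecidable \cite{BDKSS12}, and
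there are two main ways of making them well-structured. One may add rules
that contract edges and use the minor ordering \cite{JK08}, but this changes
the behaviour of the system. Or one may keep the rules and use the subgraph
ordering, which is a wqo on graphs of bounded path length \cite{Ding92}.
K\"onig and St\"uckrath \cite{KS14} placed both approaches in one framework
of \emph{$Q$-restricted} WSTSs, where the order has to be a wqo only on a
set $Q$ of states. They also observed that the search with the subgraph
ordering often terminates without any bound. This happens for their running
example, an access rights system that has no contraction rules and
generates all bipartite graphs. Their theory does not predict it.

In this paper we identify a reason for this behaviour. Long paths cause
undecidability because rules can walk along them. To do so, a rule must test
that two edges share a node, which we call a \emph{join}. A node that will
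never be joined, and that does not contribute to the error pattern, can be
split into several nodes without disabling any step. We therefore mark the
nodes whose identity still matters and order the remaining ones by fusion.
We prove that this order is a wqo as soon as the paths \emph{through marked
nodes} are bounded. The rest of the graph is arbitrary. Every GTS, in the
single-pushout setting of \cite{KS14} without application conditions, is
compatible with the order (Theorem~\ref{thm:wsts}), and the subgraph instance
of \cite{KS14} is the case where all nodes are marked. The unrestricted
search terminates exactly if one bound on marked paths suffices for all
unsafe graphs (Theorem~\ref{thm:termination}).

This leads to a condition that can be read off the rules. Call a sort of
nodes \emph{linked} if some rule joins or merges nodes of this sort. If every
edge label has at most one tentacle of linked sort, the unrestricted search
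terminates for every error pattern (Theorem~\ref{thm:sorts}). No lossiness
and no assumption on the reachable graphs are needed. The access rights
system satisfies the condition once its user and object tags are read as
sorts. One label with two such tentacles is enough for undecidability.

Finally we determine the complexity for systems with neither joins nor
merging. Although their rules cannot test any equality, coverability is
$\HAck$-complete (Theorem~\ref{thm:complexity}), as it is for lossy channel
systems \cite{CS08,SS11}. All proofs are given in Appendix~\ref{sec:proofs}.

\section{Preliminaries}

\subsection{Well-structured Transition Systems}
\label{sec:wsts}

A sequence $x_0,x_1,\dots$ in a quasi-order is \emph{bad} if there are no
$i<j$ with $x_i\le x_j$. A \emph{wqo} is a quasi-order without infinite bad
sequences. We write $\up I$ for the upward closure of $I$, and call $I$ a
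\emph{basis} of $\up I$.

\begin{definition}[$Q$-restricted WSTS \cite{KS14}]
  Let $(S,\Rightarrow)$ be a transition system, $\le$ a decidable
  quasi-order on $S$, and $Q\subseteq S$ decidable and downward-closed. They
  form a \emph{$Q$-restricted WSTS} if $\le$ is a wqo on $Q$ and, whenever
  $s\le t$ and $s\Rightarrow s'$, there is a $t'\ge s'$ with
  $t\Rightarrow^*t'$. The system has an \emph{effective pred-basis} if for
  each $s$ one can compute a finite set $\mathit{pb}(s)$ of predecessors of
  $\up\{s\}$ whose upward closure contains all predecessors of $\up\{s\}$.
\end{definition}

For a final state $f$, the \emph{unrestricted backward search} computes
$I_0=\{f\}$ and $I_{n+1}=I_n\cup\mathit{pb}(I_n)$, and stops when
$\up I_{n+1}=\up I_n$. It need not terminate. The \emph{$Q$-restricted search},
for $f\in Q$, uses $\mathit{pb}(I_n)\cap Q$ instead and always terminates.
These are Variants~2 and~1 of the procedure in \cite{KS14}. By induction on
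$n$, the limit of the restricted search is a basis of the set of states $s$
that have a \emph{$Q$-run} to $f$, i.e.\ a sequence
\[ s\ge q_0\Rightarrow s_1\ge q_1\Rightarrow\dots\Rightarrow s_n\ge q_n=f
   \qquad\text{with } q_0,\dots,q_n\in Q. \]
By compatibility, such a state $s$ can reach a state above $f$.

We use the fast-growing functions $F_0(n)=n+1$,
$F_{\alpha+1}(n)=F_\alpha^{n+1}(n)$ and $F_\lambda(n)=F_{\lambda(n)}(n)$.
Here $(\alpha+\omega^{j+1})(n)=\alpha+\omega^j\cdot(n+1)$ if $\alpha$ is a
multiple of $\omega^{j+1}$, and $\omega^\omega(n)=\omega^{n+1}$. All these
functions are monotone. The class $\HAck$ consists of the problems decidable
in time $F_{\omega^\omega}(p(n))$ for a multiply-recursive $p$. Hardness
refers to multiply-recursive many-one reductions \cite{Sch16}.

\subsection{Graph Transformation Systems}

We work with the hypergraphs and rules of \cite{KS14}, extended by sorts of
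nodes. With a single sort the two settings coincide.

\begin{definition}[Graph, morphism]
  A \emph{signature} consists of finitely many \emph{sorts} and finitely many
  \emph{labels}. Each label has a finite, possibly empty, sequence of
  \emph{tentacles}, and each tentacle has a sort. A \emph{graph} $G$ has a
  finite set $V_G$ of sorted nodes and a finite set of labelled edges. Each
  tentacle of an edge is attached to a node of the right sort. Nodes and
  edges are called \emph{items}, and $|G|$ is their number.

  A \emph{morphism} $G\pto H$ is a partial map on items that preserves sorts,
  labels and attachments. If it is defined on an edge, it has to be defined
  on the nodes of that edge.
\end{definition}

We write $G\subseteq H$ if $G$ is isomorphic to a subgraph of $H$. A
\emph{path} of length $n$ is a sequence $v_0,e_1,v_1,\dots,e_n,v_n$ of
distinct nodes and edges in which $e_i$ is attached to $v_{i-1}$ and $v_i$.
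The largest number of tentacles (arity) of a label is denoted by $\rho$.

\begin{definition}[Rewriting]
  A \emph{rule} is a morphism $r\colon L\pto R$, and a \emph{GTS} is a finite
  set of rules. Items of $L$ are \emph{preserved} if $r$ is defined on them
  and \emph{deleted} otherwise. A \emph{match} is a total morphism
  $m\colon L\to G$ that is \emph{conflict-free}, i.e.\ it does not identify a
  preserved with a deleted item.

  The result $G'$ of the step $G\Rightarrow G'$ is the pushout of $r$ and $m$
  \cite{Loe93}. It is obtained from $G\uplus R$ by identifying $m(x)$ with
  $r(x)$ for all preserved $x$, removing $m(x)$ for all deleted $x$, and
  removing all edges attached to removed nodes. The \emph{track} of a
  remaining item of $G$ is its class in $G'$.
\end{definition}

Matches need not be injective. A graph $G$ \emph{covers} $F$ if
$G\Rightarrow^*G'\supseteq F$ for some $G'$. The \emph{coverability problem}
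asks this for a given signature, GTS, $G$ and $F$.

\begin{definition}[Join]
  A node of a left-hand side is a \emph{join} if at least two tentacles, of
  the same edge or of different edges, are attached to it. A GTS is
  \emph{join-free} if it has no joins, and \emph{merge-free} if its rules are
  injective on nodes.
\end{definition}

\begin{example}\label{ex:rights}
  The access rights system of \cite{KS14} has users and objects. They are
  tagged there by unary edges, which are created and deleted only together
  with their nodes. We treat these tags as sorts. Edges $R(u,o)$ and $W(u,o)$
  stand for read and write access. Users can be created, users and objects
  can be deleted, and the other rules are
  \[\begin{array}{rcl@{\qquad}rcl}
    u&\Rightarrow&X(u,o)\text{ with $o$ new},& X(u,o),\,u'&\Rightarrow&X(u',o),\,u,\\
    X(u,o)&\Rightarrow&u,\,o,& u,\,o&\Rightarrow&R(u,o),\\
    W(u,o)&\Rightarrow&R(u,o),
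  \end{array}\]
  where $X\in\{R,W\}$. The error pattern is $W(u,o),W(u',o)$. The system is
  join-free and merge-free, and every bipartite graph of $R$-edges is
  reachable from the empty graph.
\end{example}

\section{GTS as WSTS: Marking the Joined Nodes}
\label{sec:marked}

We annotate each graph with the nodes on which equalities may be tested in
the future. Marks can be given up, but an unmarked node cannot become marked.

\begin{definition}[Marked graph, marked step]\label{def:marked}
  A \emph{marked graph} is a pair $(G,M)$ with $M\subseteq V_G$. There is a
  \emph{marked step} $(G,M)\Rightarrow(G',M')$ if $G\Rightarrow G'$ by a step
  in which
  \begin{enumerate}
  \item the match maps every join into $M$, and
  \item every node of $G$ whose track lies in $M'$ belongs to $M$.
  \end{enumerate}
  By $\Q_k$ we denote the set of marked graphs in which every path that has
  only marked nodes has length at most $k$.
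\end{definition}

\begin{definition}[Fusion ordering]
  We write $(G,M)\sqsubseteq(H,N)$ if there is a surjective morphism
  $\mu\colon H\pto G$ under which every edge has exactly one preimage, and
  every node of $M$ has exactly one preimage, which lies in $N$.
\end{definition}

Thus one goes down in the order by deleting items, removing marks and fusing
unmarked nodes. On fully marked graphs $\sqsubseteq$ is the subgraph
ordering, and marked steps are ordinary steps. At the other extreme, $\Q_0$
contains every graph without marks.

\begin{proposition}\label{prop:wqo}
  For every signature and every $k$, the fusion ordering is a wqo on $\Q_k$.
\end{proposition}

The idea is easiest to see without marks. If $H$ has many pairwise disjoint
edges of every label, then every small graph can be fused together from
them. Otherwise a few nodes meet all edges of some label. These nodes can be
treated as constants, which lowers the arity of that label. The proof
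carries out this alternative at every level of a depth-first search forest
of the marked part.

A match in a smaller graph can be lifted to a larger one, because the only
equalities it relies on are at marked nodes. Node deletion does no harm,
since it removes fewer edges where a node has been split.

\begin{theorem}[WSTS wrt.\ the fusion ordering]\label{thm:wsts}
  For every GTS and every $k$, the marked graphs with marked steps and the
  fusion ordering form a $\Q_k$-restricted WSTS with an effective pred-basis.
  Each step is simulated by a single step.
\end{theorem}

We now return to ordinary graphs. Fix a GTS and a final graph $F$.

\begin{definition}[Join depth]
  The \emph{join depth} of $G$ is the least $k$ such that $(G,V_G)$ has a
  $\Q_k$-run to $(F,V_F)$. It is infinite if there is no such $k$.
\end{definition}

\begin{theorem}[Termination]\label{thm:termination}
  For every GTS and every final graph $F$:
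  \begin{enumerate}
  \item A graph covers $F$ if and only if its join depth is finite.
  \item For every $k$, the graphs of join depth at most $k$ have a finite,
    computable basis wrt.\ the subgraph ordering.
  \item The unrestricted backward search wrt.\ the subgraph ordering
    terminates if and only if the join depth is bounded on the graphs that
    cover $F$.
  \end{enumerate}
\end{theorem}

The last item concerns the unchanged procedure of \cite{KS14}. Marks and
fusion occur only in its analysis.

\section{Decidable Classes of Graph Transformation Systems}

\subsection{Linked Sorts}
\label{sec:sorts}

A sort is \emph{linked} in a GTS if some join has this sort, or if some rule
identifies two nodes of this sort. Only linked sorts can make the join depth
grow.

\begin{theorem}[Decidability]\label{thm:sorts}\mbox{}
  \begin{enumerate}
  \item If every label has at most one tentacle of linked sort, then the
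    unrestricted backward search wrt.\ the subgraph ordering terminates for
    every final graph. In particular, coverability is decidable for such GTSs.
  \item Coverability from $G$ is decidable for arbitrary GTSs, given a number
    $k$ such that in all graphs reachable from $G$ the paths that have only
    nodes of linked sort have length at most $k$.
  \end{enumerate}
\end{theorem}

Right-hand sides, the initial graph and the final graph may share nodes of
all sorts freely.

\begin{example}
  In Example~\ref{ex:rights} no sort is linked,  so the search terminates for every error pattern. We may also give users a
  changing state, such as roles or quotas, and add rules like ``a user who
  has an administrator flag and write access to $o$ may delete $o$''. Then
  users are linked. Every label still has at most one user tentacle, so the
  search still terminates. The theorem no longer applies if rules join on
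  objects as well.
\end{example}

The first item is optimal among conditions that only specify on which sorts
joins may occur.

\begin{proposition}\label{prop:joins}
  Let $J$ be a set of sorts in a signature, and let some label have two
  tentacles with sorts in $J$. Then coverability is undecidable for
  merge-free GTSs whose joins have sorts in $J$ and which use, besides this
  signature, only labels of arity at most one.
\end{proposition}

Merging cannot be dropped from the definition of linked sorts either. A
single equality in the final graph can test that a long path has been
contracted completely.

\begin{proposition}\label{prop:merging}
  Coverability is undecidable for join-free GTSs that may merge nodes.
\end{proposition}

\subsection{Join-free Systems}
\label{sec:joinfree}

A join-free, merge-free GTS resembles a Petri net whose tokens carry tuples
of names. Names can be created and passed on, and they can be revoked, which
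destroys all tokens that mention them. A transition cannot ask for a token
with a given name.

\begin{theorem}[Complexity]\label{thm:complexity}
  Coverability for join-free, merge-free GTSs, with the signature as part of
  the input, is $\HAck$-complete. Hardness holds for a single sort and a final
  graph that consists of one nullary edge.
\end{theorem}

The upper bound is a quantitative version of Proposition~\ref{prop:wqo}. For
the lower bound we follow pointers without joins. To pop a stack, a rule
takes an arbitrary frame and then deletes a node to which the topmost frame is
attached. A wrong choice destroys a frame, and we arrange that a run never
profits from such a loss. Nesting $j$ stacks of this kind gives a system that
accepts only if it has been supplied with $F_{\omega^j}(n)$ tokens.

\section{Conclusion}

We have shown that the path bound in the subgraph instance of \cite{KS14} is
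needed only for nodes on which equalities are tested. This gave a
characterization of the termination of the unrestricted search, a
decidability border in terms of sorts, and the exact complexity of the
join-free, merge-free case.

We have not determined the complexity of the whole class in
Theorem~\ref{thm:sorts}(1). Our results do not cover negative application
conditions. It would also be interesting to find out whether the fusion
ordering, which is coarser than the subgraph ordering, makes the search
faster in practice.

\smallskip\noindent\textit{Related work.}
Bounded path length goes back to Ding \cite{Ding92} and, for processes, to
Meyer \cite{Mey08}. Recent complexity bounds for path-bounded GTSs are given
in \cite{BS26}. Petri nets with one name per token have decidable
coverability, which is $\HAck$-complete in the presence of whole-place
operations \cite{Ros17}. With pairs of names and equality tests the problem is
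undecidable, see \cite{Las16}. Proposition~\ref{prop:joins} is a variant of
this fact and of the undecidability of safety for access matrices
\cite{HRU76}. In database theory, sticky rules \cite{CGP12} restrict joins to
make backward rewriting terminate, but they neither consume edges nor delete
nodes.

The alternative behind Proposition~\ref{prop:wqo} is the one used for the
sunflower lemma \cite{ER60}. Its unmarked case is close to Noetherianity up
to symmetry for tuples of fixed length \cite{HS12}. The upper bound follows
the method of residuals of \cite{SS11}. In the lower bound we use two known
devices. Zero tests are replaced by resets under a budget \cite{Sch10}, and
the budget is increased only after a completed simulation
\cite{DFS98,May03}.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The Fusion Ordering}

We first prove the wqo property for nested multisets. Fix an infinite set
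$\mathbb{A}$ of \emph{names}.

\begin{definition}[Format, object]
  A \emph{format} is a finite term $\tau=(s;\tau_1,\dots,\tau_m)$, where
  $s,m\ge0$ and the \emph{children} $\tau_i$ are formats. The set $[\tau]$ of
  its \emph{objects} consists of all $(\bar y;M_1,\dots,M_m)$, where
  $\bar y\in\mathbb{A}^s$ and $M_i$ is a finite multiset over $[\tau_i]$. The
  \emph{weight} of an object is the number of multiset elements in it, at all
  depths. The \emph{rank} of $\tau$ is
  \[ \rk(\tau)=\omega^{1+\rk(\tau_1)}\oplus\dots\oplus
     \omega^{1+\rk(\tau_m)}\oplus s, \]
  where $\oplus$ is the natural sum of ordinals.
\end{definition}

Ranks are below $\varepsilon_0$, so a child has smaller rank than its parent.
We write $X\le Y$ if $X$ results from $Y$ by deleting multiset elements at
any depths. A map $h\colon\mathbb{A}\to\mathbb{A}$ acts on objects by
renaming and preserves $\le$. We write $X\preceq Y$ if $X\le h(Y)$ for some
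$h$. This is a quasi-order.

Let $n\ge1$ and let $\bar z$ be a tuple of names. A \emph{witness} in $Y$ is
an object $Y_0\le Y$ in which every multiset has exactly $n$ elements, no name
occurs twice, and no name of $\bar z$ occurs. We call $Y$
\emph{$(n,\bar z)$-generic} if it has a witness. In that case $X\preceq Y$ for
every $X$ of the same format whose multisets have at most $n$ elements.

A map $d\colon\mathbb{A}^z\times[\sigma]\to[\tau]$ is \emph{natural} if it
commutes with all renamings and is monotone wrt.\ $\le$ in its second
argument. For $z=0$, natural maps are monotone wrt.\ $\preceq$.

\begin{lemma}\label{lem:decomposition}
  For all $\tau$, $n\ge1$ and $z$ there is a finite family of natural maps
  $d\colon\mathbb{A}^z\times[\sigma_d]\to[\tau]$ with
  $\rk(\sigma_d)<\rk(\tau)$ and the following property. If
  $\bar z\in\mathbb{A}^z$ and $Y\in[\tau]$ is not $(n,\bar z)$-generic, then
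  $Y=d(\bar z,Y')$ for some $d$ in the family and some $Y'$ whose weight is at
  most that of $Y$.
\end{lemma}

\begin{proof}
  We use induction on the structure of $\tau=(s;\tau_1,\dots,\tau_m)$. Let
  $Y=(\bar y;M_1,\dots,M_m)$.

  \emph{Case 1: some entry of $\bar y$ equals another entry of $\bar y$ or an
  entry of $\bar z$.} Let $Y'$ be $Y$ without this entry. Its format
  $(s-1;\tau_1,\dots,\tau_m)$ has smaller rank. The map $d$ restores the entry
  by copying it from the other position. There are at most $s(s+z)$ such maps.

  \emph{Case 2: otherwise.} We try to build a witness greedily. For
  $i=1,\dots,m$ we repeat the following $n$ times. Let $\bar w$ list the names
  in the witnesses chosen so far. Select an element of $M_i$ that has not been
  selected before and is $(n,\bar z\bar y\bar w)$-generic, and choose a witness
  in it. If this always succeeded, $Y$ would be $(n,\bar z)$-generic. Hence it
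  fails for some $i$, after $u<n$ elements of $M_i$ have been selected. The
  length $w$ of $\bar w$ at that moment depends only on $\tau$, $n$, $i$ and
  $u$.

  Apply the induction hypothesis to $\tau_i$, $n$ and $z+s+w$. We get maps
  $d_1,\dots,d_p$ with formats $\sigma_1,\dots,\sigma_p$. Every unselected
  element of $M_i$ has the form $d_q(\bar z\bar y\bar w,Y'')$. We define $Y'$
  as follows. Its tuple consists of $\bar y$, $\bar w$ and the tuples of the
  $u$ selected elements of $M_i$. Its multisets are
  \begin{itemize}
  \item the $M_l$ with $l\ne i$,
  \item the multisets of the $u$ selected elements, each kept separately, and
  \item for each $q$, the multiset of the objects $Y''\in[\sigma_q]$, with one
    such object for each unselected element of $M_i$.
  \end{itemize}
  The weight has not increased. The map $d$ reassembles the selected elements,
  applies $d_q(\bar z\bar y\bar w,\cdot)$ to the objects $Y''$, and collects
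  all results in $M_i$. It is natural, and there is one such map for each pair
  $(i,u)$. In the rank, the summand $\omega^{1+\rk(\tau_i)}$ has been replaced
  by finitely many smaller powers of $\omega$, so the rank has decreased. \qed
\end{proof}

\begin{lemma}\label{lem:objects}
  For every format $\tau$, the relation $\preceq$ is a wqo on $[\tau]$.
\end{lemma}

\begin{proof}
  We use induction on the rank. Suppose that $X_0,X_1,\dots$ is infinite and
  bad, and let $n\ge1$ bound the sizes of the multisets in $X_0$. No later
  $X_j$ is generic for $n$ and the empty tuple. By
  Lemma~\ref{lem:decomposition}, infinitely many of them lie in the image of
  one natural map $[\sigma]\to[\tau]$ with $\rk(\sigma)<\rk(\tau)$. Their
  preimages form an infinite bad sequence in $[\sigma]$, a contradiction. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:wqo}]
  Let $(G,M)\in\Q_k$. Consider the bipartite incidence graph whose vertices are
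  the edges and the marked nodes of $G$. Its paths have at most $2k+3$
  vertices. A depth-first search forest of it therefore has at most $2k+3$
  levels, and of two adjacent vertices one is an ancestor of the other. We add
  each unmarked node of $G$ as a further root.

  We colour each vertex with the following finite information: its label or
  sort; for a node, whether it is marked; for an edge, which of its tentacles
  lead to unmarked nodes; and for each higher level, the tentacles by which
  the vertex is incident to its ancestor on that level. The unmarked nodes
  serve as names. An unmarked node carries itself as its only name, and an edge
  carries the tuple of its unmarked nodes. Grouping children by colour turns
  the forest into an object $X(G,M)$, whose format depends only on $k$ and the
  signature.

  By Lemma~\ref{lem:objects} it remains to show that $X(G,M)\le h(X(H,N))$
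  implies $(G,M)\sqsubseteq(H,N)$. The assumption gives an injection $\eta$
  between the forests that preserves roots, parents and colours, such that $h$
  maps the tuple of $\eta(x)$ to the tuple of $x$. Put $\mu(\eta(x))=x$ for
  edges and marked nodes $x$. Put $\mu(v)=h(v)$ for the unmarked nodes $v$ that
  occur in the tuple of some $\eta(x)$. Attachments to marked nodes are
  preserved because they are recorded in the colours. The other attachments
  are preserved by the condition on $h$. Hence $\mu$ is a surjective morphism.
  The only preimage of an edge or marked node $x$ is $\eta(x)$, and this is
  marked if $x$ is. \qed
\end{proof}

\subsection{GTS as WSTS}

\begin{lemma}\label{lem:compatibility}
  If $(G,M)\sqsubseteq(H,N)$ and $(G,M)\Rightarrow(G',M')$, then there is a
  marked step $(H,N)\Rightarrow(H',N')$ with $(G',M')\sqsubseteq(H',N')$.
\end{lemma}

\begin{proof}
  Let $\mu\colon H\pto G$ witness the order, and let the step use the rule
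  $r\colon L\pto R$ and the match $m$. We define $\hat m\colon L\to H$. An edge
  or a join $x$ is mapped to the unique preimage of $m(x)$. A node with exactly
  one tentacle is mapped as its edge dictates. An isolated node $x$ is mapped
  to any preimage of $m(x)$. This is a morphism, since at a join $x$ each
  incident edge dictates a preimage of $m(x)$ and there is only one. We have
  $\mu\circ\hat m=m$. So $\hat m$ identifies no more items than $m$ and is
  conflict-free. It maps joins into $N$. Let $H'$ be the result of applying $r$
  at $\hat m$.

  The map $\mu\uplus\mathit{id}_R$ sends each identified pair
  $(\hat m(x),r(x))$ to the identified pair $(m(x),r(x))$. Thus it induces a
  partial map on classes. If an item of $H$ is removed in the step, then its
  image under $\mu$ is removed as well or is undefined. Hence all preimages of
  an item of $G'$ are present in $H'$, and we get a surjective morphism
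  $\mu'\colon H'\pto G'$.

  Let $C$ be an edge of $G'$ or a node of $M'$, seen as a class of
  $G\uplus R$. Each of its members has a unique preimage under
  $\mu\uplus\mathit{id}_R$. For nodes this is condition~2 of
  Definition~\ref{def:marked}. Each pair $(m(x),r(x))$ within $C$ therefore
  lifts to the pair $(\hat m(x),r(x))$ of these preimages, so the preimages form
  a single class. Thus $C$ has exactly one preimage under $\mu'$. Let $N'$ be
  the preimage of $M'$. A node of $H$ with track in $N'$ is the preimage of a
  node of $M$, so it lies in $N$. Hence $(H,N)\Rightarrow(H',N')$ is a marked
  step. \qed
\end{proof}

\begin{lemma}\label{lem:small}\mbox{}
  \begin{enumerate}
  \item If $(B,K)\sqsubseteq(H,N)$, then the same holds with $H$ replaced by a
    subgraph of size at most $(\rho+1)|B|$, with the inherited marks.
  \item Let $G\Rightarrow G'$ by a rule with left-hand side $L$, and let $B$ be
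    a subgraph of $G'$. Then some subgraph of $G$ of size at most $|L|+|B|$
    rewrites to a subgraph of $G'$ that contains $B$. If the given step is
    marked, then so is the new one, with the inherited marks.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For the first claim keep the preimages of the edges of $B$, their nodes, and
  one preimage of each node. For the second keep the image of the match and all
  items whose track lies in $B$, and apply the same rule at the same match.
  Items outside the image of the match are not identified with anything, which
  gives the bound. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:wsts}]
  The order and membership in $\Q_k$ are clearly decidable. A path through
  marked nodes lifts to every larger marked graph, so $\Q_k$ is
  downward-closed. The wqo property is Proposition~\ref{prop:wqo}, and
  compatibility is Lemma~\ref{lem:compatibility}. By Lemma~\ref{lem:small},
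  every predecessor of $\up\{(B,K)\}$ lies above a predecessor of size at most
  $\ell+(\rho+1)|B|$, where $\ell$ is the size of the largest left-hand side.
  These can be enumerated. \qed
\end{proof}

For fully marked graphs the two lemmas also give compatibility and an
effective pred-basis for the subgraph ordering, as in \cite{KS14}. In the
unrestricted search, $\up I_n$ is therefore the set of graphs that cover $F$
in at most $n$ steps.

\begin{proof}[of Theorem~\ref{thm:termination}]
  1.\ A run that covers $F$ becomes a $\Q_k$-run for large $k$ when all nodes
  are marked. Conversely, Lemma~\ref{lem:compatibility} turns a $\Q_k$-run into
  a sequence of marked steps from $(G,V_G)$ to some
  $(H,N)\sqsupseteq(F,V_F)$, and then $H\supseteq F$.

  2.\ If $(F,V_F)\notin\Q_k$, the set is empty. Otherwise the $\Q_k$-restricted
  search computes a finite set $I$ such that $G$ has join depth at most $k$ if
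  and only if $(G,V_G)\in\up I$. By Lemma~\ref{lem:small}(1), the minimal such
  graphs $G$ have a computable bound on their size.

  3.\ If the join depth is bounded, then by the first two items the graphs that
  cover $F$ have a finite basis. Each of its elements lies in some $\up I_n$, so
  the search terminates. Conversely, suppose that it terminates with $I_n$. Then
  every $G$ that covers $F$ has a sequence
  $G\supseteq B_0\Rightarrow G_1\supseteq B_1\Rightarrow\dots\supseteq F$ with
  all $B_i$ in the finite set $I_n$. With all nodes marked this is a $\Q_k$-run,
  where $k$ is the largest size of a graph in $I_n$. \qed
\end{proof}

\subsection{Linked Sorts}

\begin{proof}[of Theorem~\ref{thm:sorts}]
  Let $f=|V_F|$, and consider a run $G_0\Rightarrow\dots\Rightarrow G_n$ together
  with a copy of $F$ in $G_n$. In $G_i$ we mark all nodes of linked sort and all
  nodes whose iterated track is a node of this copy. Then all steps are marked
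  steps, and the last marked graph lies above $(F,V_F)$. Two nodes of a sort that
  is not linked never have the same track. So each $G_i$ has at most $f$ marked
  nodes of such sorts.

  Suppose that the paths through nodes of linked sort have length at most $k$ in
  every $G_i$. A path through marked nodes consists of at most $f+1$ such paths
  and at most $f$ further nodes. Hence $G_0$ has join depth at most
  $k'=(f+1)(k+2)$.

  In the first item the assumption holds for all graphs with $k=0$, and
  Theorem~\ref{thm:termination}(3) applies. In the second item $G$ covers $F$ if
  and only if its join depth is at most $k'$. This is decidable by
  Theorem~\ref{thm:termination}(2). \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:joins}]
  We simulate a two-counter machine and keep its state in a nullary edge. Write
  $e(a,b)$ for an edge with the given label, where $a,b$ are the nodes at the two
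  given tentacles and all other tentacles lead to private nodes. A counter of
  value $n$ consists of the edges $e(a_{i-1},b_i)$ and $e(a_i,b_i)$ for
  $1\le i\le n$, and unary edges $\op{bot}(a_0)$ and $\op{top}(a_n)$. Each counter
  has its own unary labels.

  An increment adds two edges and moves $\op{top}$. A zero test matches
  $\op{bot}(a),\op{top}(a)$. A decrement first replaces $\op{top}(a),e(a,b)$ by
  $\op{mid}(b)$ and then $\op{mid}(b),e(a',b)$ by $\op{top}(a')$. Each rule has
  only the intended match. So the edge of the halting state is coverable if and
  only if the machine halts. \qed
\end{proof}

For the remaining lower bounds we describe GTSs with one sort as
\emph{programs}. A program has a finite nondeterministic control and finitely
many registers that hold nodes. Both are stored in a \emph{control edge}, which
is labelled by the current state and has one tentacle per register. All other
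edges are called \emph{tokens}. The instructions are:
\begin{itemize}
\item $\op{new}\ x$ loads a fresh node, and $x:=y$ copies a register.
\item $\op{put}\ a(\bar x)$ adds an $a$-token on the nodes in the registers
  $\bar x$.
\item $\op{take}\ a(\bar x)$ removes an \emph{arbitrary} $a$-token and loads its
  nodes into $\bar x$. An entry $\_$ means that the node is ignored.
\item $\op{kill}\ x$ deletes the node in $x$ with all its tokens and loads a fresh
  node.
\end{itemize}
Each instruction is a join-free, merge-free rule that replaces the control edge.
Its left-hand side is a control edge on distinct nodes, together with a disjoint
$a$-edge in the case of $\op{take}$. As matches are conflict-free,
$\op{kill}\ x$ blocks if another register holds the same node.

A \emph{counter} $c$ consists of a unary label $c$ and a register $x_c$, and its
value is the number of $c$-tokens. We write $\op{inc}\ c$ for
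$\op{put}\ c(x_c)$, $\op{dec}\ c$ for $\op{take}\ c(\_)$, and $\op{reset}\ c$ for
$\op{kill}\ x_c$.

\begin{proof}[of Proposition~\ref{prop:merging}]
  Take a two-counter machine that starts with empty counters and empties them
  before it halts. Run it as a program with resets in place of zero tests. Two
  more registers $x,y$ initially hold the same node. With each increment the
  program adds an $e$-edge from $y$ to a fresh node and moves $y$ there. With
  each decrement it removes an arbitrary $e$-edge and merges its two nodes. These
  rules are join-free.

  The $e$-edges always form a path from $x$ to $y$. Its length is the sum of the
  counters plus the number of tokens destroyed by resets. Let $F$ be the control
  edge of the halting state in which exactly $x$ and $y$ coincide. Then $F$ is
  covered exactly by the halting runs in which no reset has destroyed a token,
  and these are the runs with correct zero tests. \qed
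\end{proof}

\subsection{Join-free Systems: Upper Bound}

We use the following known bound. Let $h$ be a fixed, strictly increasing
polynomial with $h(n)>n$. Suppose that
$\omega^{\omega^\omega}>\alpha_0>\alpha_1>\cdots$, and that all coefficients in
the hereditary Cantor normal form of $\alpha_i$ are at most $h^i(n)$, where
$n\ge1$. Then the sequence has length at most $F_{h,\omega^\omega}(n)$, where
$F_{h,\alpha}$ is defined like $F_\alpha$ with $F_{h,0}=h$
\cite[Theorem~3.3]{Sch14}. A problem that is decidable in time elementary in
$F_{h,\omega^\omega}(p(n))$, for an elementary $p$, belongs to $\HAck$
\cite[Section~4]{Sch16}.

\begin{lemma}\label{lem:upper}
  Coverability for join-free, merge-free GTSs is in $\HAck$.
\end{lemma}

\begin{proof}
  The running time of the unrestricted search is elementary in the size of the
  input and the number of rounds, so we bound the latter. For each $i$ with
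  $\up I_i\ne\up I_{i-1}$ choose a minimal graph $G_i$ that covers $F$ in $i$
  steps and not in fewer, and let $G_0=F$. By Lemma~\ref{lem:small}(2) we have
  $|G_i|\le c(i+1)$, where $c$ is the size of the input. Mark such a run as in
  the proof of Theorem~\ref{thm:sorts}. This gives a set $M_i$ of at most
  $|V_F|$ nodes of $G_i$. The sequence of the $(G_i,M_i)$ is bad, since
  otherwise Lemma~\ref{lem:compatibility} would let some $G_j$ cover $F$ in
  $i<j$ steps.

  Call a format $(s;\tau_1,\dots,\tau_m)$ \emph{flat} if each $\tau_l$ has no
  children and at most $\rho+1$ names, and call $s+m$ its \emph{size}. Its rank
  is below $\omega^{\rho+3}$. We number the marked nodes of $G_i$ and encode
  $(G_i,M_i)$ by an object $X_i$ with one element per item. The colour of an
  element gives its label or sort. For a marked node it also gives the number,
  and for an edge it gives the numbers of the marked nodes at its tentacles.
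  Unmarked nodes serve as names. As in the proof of Proposition~\ref{prop:wqo},
  $X_i\preceq X_j$ implies $(G_i,M_i)\sqsubseteq(G_j,M_j)$. So the $X_i$ form a
  bad sequence in one flat format $\tau_0$ of elementary size, and $X_i$ has
  weight at most $c(i+1)$.

  We construct finite lists $D_i$ of natural maps $d\colon[\sigma_d]\to[\tau_0]$
  with flat $\sigma_d$, such that each $X_j$ with $j\ge i$ has a preimage of no
  greater weight under a map in $D_i$. The list $D_0$ contains the identity. Given
  $D_i$, write $X_i=d(X)$ in this way. If $X_j=d(Y)$ with $j>i$, then
  $X\not\preceq Y$, so $Y$ is not generic for $n=c(i+1)$. We obtain $D_{i+1}$ by
  replacing $d$ with its compositions with the maps that
  Lemma~\ref{lem:decomposition} gives for $\sigma_d$, $n$ and $z=0$. The ordinals
  \[ \alpha_i=\bigoplus_{d\in D_i}\omega^{\rk(\sigma_d)}<\omega^{\omega^\omega} \]
  are strictly decreasing.

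  For a flat format, the proof of Lemma~\ref{lem:decomposition} yields at most
  $s^2+mn$ maps, and it has $w\le mn(\rho+1)$. Only Case~1 applies to the
  children, so $p\le(\rho+1)(\rho+1+s+w)$. Hence the new formats are flat, and
  their number and sizes are polynomial in $s+m+n+\rho$. Let $b_i$ be the maximum
  of $\rho+3$, $c(i+1)$, the length of $D_i$ and the sizes of its formats. Then
  $b_{i+1}\le h(b_i)$ for a fixed polynomial $h$, and $b_i$ bounds the
  coefficients of $\alpha_i$. Since $b_0$ is elementary in $c$, the cited bound
  applies. \qed
\end{proof}

\subsection{Join-free Systems: Lower Bound}

Fix a counter $\nu$, the \emph{clock}, and an auxiliary register $x'$. For a
counter $c$ let $\op{cap}(c)$ be
\[ \op{new}\ x';\ (\op{dec}\ \nu;\ \op{dec}\ c;\ \op{put}\ \nu(x'))^*;\
   \op{kill}\ x_\nu;\ x_\nu:=x';\ \op{new}\ x', \]
where $^*$ means any number of repetitions. Afterwards the clock is at most the
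minimum of the old values of $\nu$ and $c$, and this minimum can be attained.

\begin{definition}[Timer, history]
  A \emph{timer} consists of two subprograms $\op{init}$ and $\op{tick}$ with
  their own registers and token labels. They access the clock only through
  $\op{cap}$. The subprogram $\op{init}$ loads fresh nodes into all registers of
  the timer, and $\op{tick}$ has the two exits $\op{continue}$ and $\op{expire}$.

  A \emph{history} starts without tokens of the timer. It consists of a call of
  $\op{init}$ followed by calls of $\op{tick}$, of which exactly the last one
  expires. Each tick is preceded by a \emph{pause}, in which the clock may
  decrease and tokens of the timer may disappear. A pause is \emph{clean} if no
  token of the timer disappears. The history is \emph{$g$-costly} if every clean
  pause that ends with clock value $b$ starts with a value of at least $g(b)$.
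\end{definition}

The clock never increases during a history.

\begin{lemma}\label{lem:timer}
  For every $j$ one can construct, in time elementary in $j$, a timer $T_j$ with
  the following properties.
  \begin{enumerate}
  \item Let $\alpha<\omega^\omega$ be a multiple of $\omega^j$, possibly $0$. An
    $F_\alpha$-costly history that ends with clock value $n$ starts with a value
    of at least $F_{\alpha+\omega^j}(n)$.
  \item Let $g(b)\ge b$ for all $b$. For every $n$ there is a history that ends
    with clock value $n$, in which the calls leave the clock unchanged, all pauses
    are clean, and a pause that ends with $b$ starts with $g(b)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{The timer $T_0$} has one counter $c$. A tick either increments $c$ and
  continues, or executes $\op{cap}(c)$ and expires. Suppose that a history ends
  with clock value $n$. Then $c\ge n$ before the last tick. There is one more
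  pause than there are increments, and each pause that is not clean removes a
  token. So at least $n+1$ pauses are clean, and the initial value is at least
  $F_\alpha^{n+1}(n)=F_{\alpha+1}(n)$. For the second property use $n$ increments.

  \smallskip
  \emph{The timer $T_{j+1}$} keeps a stack of copies of $T_j$ and operates it like
  an odometer. It has the registers $\bar y$ of $T_j$, registers $t$ (tag), $t'$
  and $p$ (phase), a counter $s$, and a new label $\op{frame}$. Every token label
  of $T_j$ receives two more tentacles. Let $\op{init}'$ and $\op{tick}'$ be the
  subprograms of $T_j$, changed so that $\op{put}$ attaches these tentacles to $t$
  and $p$, and $\op{take}$ ignores them. Clock tokens are not changed. Define
  \begin{align*}
    \op{push}&=\op{new}\ t';\ \op{put}\ \op{frame}(t',t,\bar y,p);\ t:=t';\
               \op{new}\ t';\ \op{init}',\\
    \op{pop}&=\op{take}\ \op{frame}(\_,t',\bar y,\_);\ \op{kill}\ t;\ t:=t';\
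               \op{new}\ t',\\
    \op{fill}&=(\op{dec}\ s;\ \op{push})^*;\ \op{reset}\ s.
  \end{align*}
  The subprogram $\op{init}$ loads fresh nodes into $t,t',p,x_s$ and runs
  $\op{init}'$. The subprogram $\op{tick}$ runs $\op{tick}'$. If that continues, it
  runs $\op{fill}$ and continues. If $\op{tick}'$ expires, it chooses one of
  \begin{itemize}
  \item[(a)] $\op{pop};\ \op{inc}\ s$; go back to the start of $\op{tick}$,
  \item[(b)] $\op{kill}\ p;\ \op{inc}\ s;\ \op{new}\ t;\ \op{init}';\ \op{fill};\
    \op{continue}$,
  \item[(c)] $\op{kill}\ p;\ \op{cap}(s);\ \op{expire}$.
  \end{itemize}

  \emph{Choice of a phase.} Consider an $F_\alpha$-costly history of $T_{j+1}$ that
  ends with clock value $n$, where $\alpha$ is a multiple of $\omega^{j+1}$. A
  \emph{phase} starts with $\op{init}$ or after the increment in (b), and it ends
  with the next $\op{kill}\ p$. At its start the timer has only $s$-tokens, since
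  all its other tokens were attached to the old node $p$. The \emph{capacity} is
  the number of frames plus the value of $s$, where we treat
  $\op{dec}\ s;\op{push}$ and $\op{pop};\op{inc}\ s$ as single actions. It does not
  increase within a phase and grows by one between phases. It is $0$ at the start,
  and by (c) it is at least $n$ at the end of the last phase. So the first phase
  that ends with capacity at least $n$ has capacity exactly $n$ throughout. We now
  consider only this phase. No pause and no $\op{kill}$ in it destroys a frame or an
  $s$-token.

  \smallskip
  \emph{The stack is reliable in this phase.} Every $\op{fill}$ uses up $s$, so there
  are $n$ frames in every pause. The most recent remaining frame is attached to the
  node in $t$. Each $\op{pop}$ must take this frame, because $\op{kill}\ t$ would
  otherwise destroy it. Finally the phase ends with no frames left, since frames are
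  attached to $p$.

  A \emph{copy} is the sequence of calls of $\op{init}'$ and $\op{tick}'$ made with
  one value of $t$. It \emph{owns} the tokens with labels of $T_j$ that it creates.
  The copies form a stack with positions $1$ (bottom) to $n+1$ (top). Each copy finds
  its registers $\bar y$ as it left them. It expires within the phase, and then its
  remaining tokens are destroyed. Between two calls of a copy at position $i\le n$
  lies the whole lifetime of a copy at position $i+1$. Between two calls of a copy at
  position $n+1$ lies a pause of $T_{j+1}$.

  \smallskip
  \emph{Interference between copies.} A copy may take or destroy tokens that belong
  to copies below it. Call a copy \emph{proper} if no token of a copy below it
  disappears during its lifetime. A proper copy takes no tokens of other copies. So
  its calls form a history of $T_j$, whose pauses are the gaps between the calls. We
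  claim that this history is $F_{\beta_i}$-costly for a proper copy at position $i$,
  where $\beta_i=\alpha+\omega^j\cdot(n+1-i)$.

  Consider a clean gap of such a copy. No token of a copy at a position up to $i$
  disappears in it. If $i=n+1$, then no token of $T_{j+1}$ disappears at all. So the
  pause of $T_{j+1}$ within the gap is clean, and the claim follows from the
  assumption. If $i\le n$, then the copy at position $i+1$ that lives within the gap
  is proper. By downward induction its history is $F_{\beta_{i+1}}$-costly. The first
  property of $T_j$ gives the claim, because $\beta_{i+1}+\omega^j=\beta_i$.

  The copy at position $1$ is proper and ends with a clock value of at least $n$. By
  the claim and the first property of $T_j$, it starts with at least
  \[ F_{\beta_1+\omega^j}(n)=F_{\alpha+\omega^j\cdot(n+1)}(n)
     =F_{\alpha+\omega^{j+1}}(n). \]
  This proves the first property of $T_{j+1}$.

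  \smallskip
  \emph{The second property.} We use phases of capacity $w=0,\dots,n$ and then (c).
  Each $\op{fill}$ uses up $s$, each $\op{pop}$ takes the most recent frame, and each
  copy takes only its own tokens. A killed node is then never held by a second
  register, so no instruction blocks. For a phase of capacity $w$ put $g_{w+2}=g$. For
  $i=w+1,\dots,1$ let $g_i(b)$ be the initial clock value of the history that the
  second property of $T_j$ provides for $g_{i+1}$ and $b$. A copy at position $i$ that
  is to end with $b$ follows this history. Its pauses are filled by copies at position
  $i+1$, or by pauses of $T_{j+1}$ if $i=w+1$. So a phase can end with any prescribed
  clock value $b$ when it starts with $g_1(b)$. We choose these values from the last
  phase to the first. In (c) we have $s=n$, so $\op{cap}(s)$ can leave the clock at
  $n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complexity}]
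  The upper bound is Lemma~\ref{lem:upper}. For the lower bound we reduce from the
  following $\HAck$-hard problem, cf.\ \cite[Section~2.3.2]{Sch16}. We are given $n$
  and a deterministic counter machine that starts with empty counters and halts, such
  that the largest sum $S$ of its counters is less than $F_{\omega^{n+1}}(n)$. The
  question is whether it accepts. Our program has two stages.

  The first stage starts with $\nu=0$ and performs any number of \emph{rounds}. A round
  simulates the machine from its initial state. An increment moves a token from $\nu$
  to the counter, a decrement moves one back, and a zero test is a reset. The
  simulation may stop in the accepting state. It may also stop before an increment, in
  which case it resets $\nu$. Afterwards the round moves any number of tokens back to
  $\nu$, resets the counters of the machine, and increments $\nu$.

  If the machine accepts, every round can be completed without destroying a token. So
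  the first stage can produce every value of $\nu$. Suppose that the machine rejects. A
  round that starts with $\nu=S$ and destroys no token follows the true run, and it has
  $\nu>0$ before each increment. Hence it cannot stop. Every completed round that
  starts with $S$ therefore ends with at most $S$. As a round gains at most one token,
  $\nu$ never exceeds $S$.

  The second stage runs $\op{init}$ of $T_{n+1}$ and repeats
  $\op{dec}\ \nu;\ \op{tick}$ until the timer expires. Then it decrements $\nu$ another
  $n$ times and creates a nullary edge, which is the final graph. This history is
  $F_0$-costly. By the first property in Lemma~\ref{lem:timer}, the stage can be
  completed only from $\nu\ge F_{\omega^{n+1}}(n)>S$. By the second property it can be
  completed from some value of $\nu$. So the final graph is coverable if and only if the
  machine accepts. \qed
\end{proof}

\end{document}
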